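# Complete Correction for Berkson Error of Unknown Distribution in Band-Limited Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Regression with Berkson errors of fixed size and unknown distribution is studied without repeats, instruments or validation data. The mean function is bounded by one and has frequencies at most $\Omega$. The measurement error is centered and bounded by $\sigma$, and the additive response error is centered with a bounded exponential moment. For the equally spaced design on $[0,1]$, with both error distributions unknown, a uniformly consistent estimator is shown to exist if and only if $\sigma\Omega<\pi/2$. Below this threshold, a design on a slowly growing interval gives risk at most $\exp(-c\sqrt{\log n})$, provided that either the response error distribution is known or the nonzero frequencies are bounded away from zero. For normal response errors, no fixed design and estimator can improve on this except in the value of $c$. The exact constant is found for a sinusoid of known frequency.

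**Key Words:** errors in variables, sampling jitter, minimax rate, entire functions

## 1. Introduction

In a controlled experiment, the level of the predictor that is delivered may differ from the level that is set. The model of Berkson (1950) for this situation is

$$Y_i=m(X_i+U_i)+\epsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

Here the $X_i$ are fixed, the $U_i$ have distribution $F$, the $\epsilon_i$ have distribution $G$, and all errors are independent with mean zero.

Perera and Schucany (n.d.) showed that a kernel estimator of $m$ is inconsistent under (1.1), because of a bias of about $\frac12 Var(U)\,m''(x)$. They proposed subtracting an estimate of this bias. They pointed out that $Var(U)$ is usually unknown, and they argued that the bias could never be removed completely. This article asks when complete correction is possible with $F$ unknown and not shrinking, and what it costs.

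Most later nonparametric work takes $F$ as known and deconvolves; see Delaigle, Hall and Qiu (2006), Meister (2010), and Proksch, Bissantz and Holzmann (2020). Schennach (2013) allows an unknown $F$, but requires an instrument. Rudemo, Ruppert and Streibig (1989) and Wang (2004) use the variance of the response to identify parametric models. In signal processing, (1.1) with band-limited $m$ is the problem of sampling jitter (Balakrishnan, 1962), which Weller and Goyal (2011) treat for normal errors. For classical errors, identification without side information is due to Schennach and Hu (2013) and Gassiat, Le Corff and Lehéricy (2022). The latter also obtain logarithmic rates for a latent density. We know of no published version of the threshold or the rate given below.

Section 2 states the assumptions and illustrates the two obstacles with a sinusoid. Section 3 defines an estimator and finds the exact error size below which it is consistent. Section 4 gives the optimal rate, which is slower than every power of $n$ and faster than every power of $\log n$. Proofs are in the Appendix.

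## 2. Berkson Models

The *spectrum* of a bounded function is the support of its Fourier transform in the sense of distributions, with $e^{i\omega t}$ having frequency $\omega$. Let $\mathcal B(\Omega)$ consist of the real functions on the line with $|m|\le1$ and spectrum in $[-\Omega,\Omega]$. Throughout we assume

$$m\in\mathcal B(\Omega),\qquad EU=0,\quad |U|\le\sigma,\qquad E\epsilon=0,\quad Ee^{|\epsilon|}\le B_0, \tag{2.1}$$

where $\Omega>0$, $\sigma>0$ and $B_0>1$ are given. Neither error needs to be symmetric or to have a density.

The first obstacle is aliasing. Let $m(t)=\cos\Omega t$, and let $U=\pm u$ with equal probabilities. The function $-m$, with errors $\pm(\pi/\Omega-u)$, gives the same distribution of $Y$ at every $X$. Both models satisfy (2.1) for some $u$ as soon as $\sigma\Omega\ge\pi/2$.

A ball about zero in $C^2$ contains small sinusoids of every frequency. Hence complete correction is indeed impossible over such a ball, and some restriction on the frequencies is needed.

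The second obstacle is present for every $\sigma>0$. If $m(t)=a\cos(\Omega t+v)$, the data depend on $v$ and $U$ only through $V=v+\Omega U$. The phase must therefore be recovered as $v=EV$. The first $j$ moments of $Y$ involve only $Ee^{ikV}$ for $|k|\le j$, and these determine $EV$ only up to an error that is geometric in $j$. Higher moments are lost in the noise when $a^j$ is below $n^{-1/2}$. This suggests an error in $m$ of about $n^{-1/(2j)}e^{-\kappa j}$ for some $\kappa>0$, which is largest for $j$ of order $\sqrt{\log n}$.

## 3. Consistency

Write $\theta=(m,F,G)$, and let $\Theta$ be a given family of triples satisfying (2.1). Define

$$M_k(x;\theta)=E\{m(x+U)+\epsilon\}^k,\qquad K_n=\lfloor(\log n)^{2/3}\rfloor .$$

For an increasing, equally spaced design, let

$$S_n(\theta)=\max_{1\le k\le K_n}\ \max_{j\le n}\Big|\frac1n\sum_{i\le j}\{Y_i^k-M_k(X_i;\theta)\}\Big|. \tag{3.1}$$

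Let $\hat\theta=(\hat m,\hat F,\hat G)$ minimize $S_n$ over $\Theta$ to within $1/n$. The vectors $(M_k(X_i;\theta))_{k,i}$ form a bounded set. Thus the search may be confined to a nonrandom finite subset of $\Theta$, and $\hat\theta$ is measurable.

Let $\|\cdot\|$ denote the supremum norm on $[0,1]$. The minimax risk is

$$R_n=\inf_{\check m}\ \sup_{\theta\in\Theta}E\|\check m-m\|,$$

where the infimum is over all estimators.

**Theorem 1.** *Let $\Theta$ contain all triples satisfying (2.1).*

*(i) If $\sigma\Omega<\pi/2$ and the design is equally spaced on $[0,1]$, then $\sup_\Theta E\|\hat m-m\|\to0$.*

*(ii) If $\sigma\Omega\ge\pi/2$, then $R_n=1$ for every $n$ and every design.*

Thus the bias can be removed completely, uniformly over the class, exactly when the range $2\sigma$ of the error is less than the Nyquist spacing $\pi/\Omega$. Otherwise no estimator has smaller maximum risk than the constant zero.

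## 4. Asymptotic Optimality

Rates are obtained for two families $\Theta$. In both, $F$ is unknown.

*Case A.* The function $m$ is any member of $\mathcal B(\Omega)$, and $G$ is known.

*Case B.* The distribution $G$ is also unknown. The function $m\in\mathcal B(\Omega)$ is a constant plus a function with spectrum in $\{\Omega_0\le|\omega|\le\Omega\}$, where $\Omega_0\in(0,\Omega]$ is fixed.

The *long design* is equally spaced on $[-(\log n)^2,(\log n)^2]$. Growing designs are also used for known $F$ by Proksch, Bissantz and Holzmann (2020).

**Theorem 2.** *Let $\sigma\Omega<\pi/2$.*

*(i) In Cases A and B with the long design, there is a $c>0$ such that, for all large $n$,*

$$\sup_\Theta E\|\hat m-m\|\le\exp\big(-c\sqrt{\log n}\big). \tag{4.1}$$

*This also holds for the equally spaced design on $[0,1]$, with $F$ and $G$ unknown, when $m$ is restricted to have period one.*

*(ii) Let $G$ be a known nondegenerate normal distribution, and let $F$ be unknown. Even when $m$ is restricted to the functions $a\cos(\Omega t+v)$, $0\le a\le 1$, every sequence of fixed designs has*

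$$R_n\ge\exp\Big\{-(2+o(1))\sqrt{\log\cot(\sigma\Omega/4)\,\log n}\Big\}. \tag{4.2}$$

Hence, for the long design, $-\log R_n$ has exact order $\sqrt{\log n}$ in Case B, and also in Case A with normal response errors. If $F$ is known, the same method converges at a polynomial rate; see (6.2). The loss of the polynomial rate is therefore due to ignorance of $F$. Knowing $G$ does not restore it, and neither does repeating design points in (1.1).

The constant in (4.2) is attained in the narrowest instance of Case B.

**Theorem 3.** *In Case B with $\Omega_0=\Omega$, $\sigma\Omega<\pi/2$ and the long design, both $R_n$ and $\sup_\Theta E\|\hat m-m\|$ equal*

$$\exp\Big\{-(2+o(1))\sqrt{\log\cot(\sigma\Omega/4)\,\log n}\Big\}.$$

The main step toward (4.1) is to show that $K$ conditional moments determine $m$ to within $e^{-cK}$. In Case A this follows from a positivity argument where $m$ is steepest.

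In Case B we work near a peak of $m$. There a double Laplace transform of the model factors, up to an exponentially small error, into terms belonging to $F$, $G$ and $m$. A cross ratio cancels the first two terms. The leading term of Laplace's approximation would then give accuracy of order only $1/K$. Exponential accuracy comes from keeping a number of terms proportional to $K$ and extrapolating.

## 5. Conclusions

For band-limited mean functions, bounded Berkson error can be corrected completely from the responses alone, up to a sharp limit on its size. In Case B, and in Case A with normal response errors, not knowing its distribution changes a polynomial rate into one of the form $\exp(-c\sqrt{\log n})$.

Several questions remain. When $G$ is unknown and the spectrum has no gap, we have proved consistency but no rate. The same is true for nonperiodic functions with the design on $[0,1]$. We do not know whether the constant in Theorem 3 is correct for wider bands. Finally, (3.1) is a nonconvex criterion that requires the bounds in (2.1), and a practical algorithm is still needed.

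## 6. Appendix

### 6.1 Preliminaries

Rescale the predictor so that $\Omega=1$. The norm $\|\cdot\|$ then refers to a fixed interval containing zero. Except in the proof of Theorem 1(ii), assume $\sigma<\pi/2$. The positive constants $c$ and $C$ may change from line to line.

We use four classical facts. See Boas (1954) for the first two, Ransford (1995) for the third, and DeVore and Lorentz (1993) for the fourth.

**(F1)** A bounded function $q$ has spectrum in $[-1,1]$ if and only if it is entire with $|q(z)|\le e^{|\mathrm{Im}\,z|}\sup_{\mathbb R}|q|$. If it is also real, then $q'^2+q^2\le\sup_{\mathbb R}q^2$ on the line.

**(F2)** Fix $\omega_1\in(1,\pi/(2\sigma))$, and let $Q=\{|\mathrm{Re}\,\zeta|\le1,\ |\mathrm{Im}\,\zeta|\le\omega_1\}$. An entire function with $|q(z)|\le A\exp(|\mathrm{Im}\,z|+2\sqrt{|z|})$ has the representation

$$q(z)=\frac1{2\pi i}\oint_{\partial Q}e^{\zeta z}\breve q(\zeta)\,d\zeta,$$

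where the Borel transform $\breve q$ is bounded by $CA$ on $\partial Q$. For $\psi$ analytic near $Q$, inserting $\psi(\zeta)$ in the integral defines $\psi(D)q$, where $D=d/dz$. Products of symbols correspond to compositions of operators.

**(F3)** Suppose an analytic function is bounded by one on a fixed connected domain. Suppose it is bounded by $\delta$ on a real interval of fixed length lying in a fixed compact subset. Then it is at most $\delta^c$ in modulus on any other fixed compact subset. This is the two-constants theorem.

**(F4)** A function analytic and bounded on a fixed neighborhood of a compact interval has polynomial approximations of degree $K$ with error $O(e^{-cK})$ on the interval. Their coefficients are $O(C^K)$.

Put $\varphi(\zeta)=Ee^{\zeta U}$, so that $Eq(x+U)=\varphi(D)q(x)$. On $Q$ we have $\mathrm{Re}\,\varphi\ge e^{-\sigma}\cos(\sigma\omega_1)>0$. Hence $\varphi(D)$ is invertible, uniformly in $F$.

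**Lemma 1.** *Let $q$ be bounded with spectrum in $[-1,1]$.*

*(a) If $\alpha\ge0$ and $|q(t)|\le e^{\alpha\sqrt{|t|}}$ on the line, then $|q(z)|\le\exp(|\mathrm{Im}\,z|+2\alpha\sqrt{|z|})$.*

*(b) For real $x$, $\ |\psi(D)q(x)|\le C\sup_Q|\psi|\ \sup_t|q(t)|e^{-\sqrt{|t-x|}}$.*

*Proof.* The function $q(z)\exp(iz-\alpha\sqrt{-2iz})$ is bounded in the upper half-plane and has modulus at most one on the line. It therefore has modulus at most one in that half-plane. The lower half-plane is treated by reflection. Part (b) follows by applying (a) and (F2) to $q(x+\cdot)$. ∎

**Lemma 2.** *Let $f$ be real and nonconstant, with $f'$ bounded and having spectrum in $[-1,1]$. If $f\le\mu$ on the line, then every half-line contains a closed interval of length $2\sigma$ on which $f<\mu$.*

*Proof.* Otherwise $f-\mu$ has zeros of multiplicity at least two, spaced at most $2\sigma$ apart, along a half-line. It then has at least $r/\sigma-O(1)$ zeros in $|z|\le r$, counted with multiplicity. Since $|f(z)-\mu|\le C(1+|z|)e^{|\mathrm{Im}\,z|}$, Jensen's formula gives $r/\sigma\le2r/\pi+O(\log r)$. This contradicts $\sigma<\pi/2$. ∎

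**Lemma 3.** *Fix $\eta\in(0,1/2)$ and either of the two equally spaced designs. For large $n$, uniformly in $\theta$, the following holds with probability at least $1-n^{-\eta}$. For all $k\le K_n$ and all $x$ in the design interval,*

$$|M_k(x;\hat\theta)-M_k(x;\theta)|\le n^{-1/2+\eta}.$$

*Proof.* We have $EY_i^{2k}\le eB_0(2k)!\le n^{o(1)}$. By Kolmogorov's inequality, $S_n(\theta)\le n^{-1/2+2\eta/3}$ except with probability at most $n^{-4\eta/3+o(1)}$. Also $S_n(\hat\theta)\le S_n(\theta)+1/n$.

Each $M_k$ has spectrum in $[-k,k]$. By (F1), its derivatives of any fixed order are bounded by $n^{o(1)}$. Comparing sums with integrals shows that $M_k(\cdot;\hat\theta)-M_k(\cdot;\theta)$ has a primitive $P$ bounded by $n^{-1/2+2\eta/3+o(1)}$ on the design interval. Now use the interpolation inequality

$$\sup|P'|\le C_r\{h^{-1}\sup|P|+h^{r-1}\sup|P^{(r)}|\}, \tag{6.1}$$

with $h=n^{-\eta/4}$ and a large fixed $r$. ∎

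### 6.2 Proof of Theorem 1

A tilde marks quantities belonging to a second model.

**Lemma 4.** *Let $f$ and $\tilde f$ be real functions whose derivatives are bounded with spectrum in $[-1,1]$. Let $U$ and $\tilde U$ satisfy (2.1). Suppose that for some function $\gamma$ and all real $x$ and $\lambda$,*

$$E\tilde f(x+\tilde U)=Ef(x+U),\qquad Ee^{\lambda\tilde f(x+\tilde U)}=\gamma(\lambda)\,Ee^{\lambda f(x+U)}.$$

*Then $\tilde f=f$.*

*Proof.* If $f$ is affine, then $\tilde\varphi(D)\tilde f=f=\tilde\varphi(D)f$, and so $\tilde f=f$. Assume from now on that $f$ is not affine.

Let $\mu(x)=\max\{f(x+u):u\in\mathrm{supp}\,F\}$, and define $\tilde\mu$ likewise. Taking logarithms, dividing by $\lambda$ and letting $\lambda\to\infty$ shows that $\tilde\mu-\mu$ is a constant $b$. The function $\mu$ is Lipschitz. It is not constant, since otherwise $f$ would attain its supremum in every interval of length $2\sigma$, contrary to Lemma 2. Thus $\mu'(x)$ exists and is nonzero for uncountably many $x$.

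At such an $x$, a maximizing $u$ satisfies $f'(x+u)=\mu'(x)\neq0$. It must therefore be isolated on one side in $\mathrm{supp}\,F$, and there are only countably many such points. The same is true of the second model. Hence a single pair $(u,\tilde u)$ satisfies $\tilde f(x+\tilde u)=f(x+u)+b$ for uncountably many $x$. By analyticity,

$$\tilde f(t)=f(t+d)+b\quad\text{for all }t,\qquad |d|\le2\sigma.$$

Put $V=\tilde U+d$ and $\chi(\zeta)=Ee^{\zeta U}-Ee^{\zeta V}$. Then $\chi(D)f=b$ and $\chi'(0)=-d$, so it suffices to prove that $\chi\equiv0$.

Suppose not. Then $\chi$ is a polynomial times a function with no zeros in $Q$. The equation $\chi(D)f'=0$ shows that $f'$ solves a linear differential equation with constant coefficients. Since $f'$ is bounded, $f$ is an affine function plus a finite sum of sinusoids. Let $\omega\in(0,1]$ be the largest frequency.

Expand the second hypothesis in powers of $\lambda$. It shows that $\chi(D)f^k$ is a linear combination, with constant coefficients, of the functions $\varphi(D)f^j$ for $j<k$. These contain no term of frequency $k\omega$. In $f^k$ that term is a nonzero constant times $e^{ik\omega t}$. Therefore $\chi(ik\omega)=0$ for all $k\ge1$.

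It follows that $U$ and $V$ have the same distribution modulo $2\pi/\omega$. Both lie in one interval of length at most $4\sigma<2\pi/\omega$. Hence they have the same distribution, which is a contradiction. ∎

Suppose that part (i) fails. By Lemma 3 there are pairs $\theta_n,\tilde\theta_n$, along a subsequence, with $\|m_n-\tilde m_n\|\ge c$ and with every moment difference tending to zero on the design interval. By (F1) and (2.1) we may pass to limits, locally uniformly for the functions and weakly for the distributions. All moments converge.

The two limit models have equal moment functions on an interval, and hence on the line by analyticity. Writing $\Phi(x,\lambda)=Ee^{\lambda m(x+U)}$, we obtain $\Phi(x,\lambda)Ee^{\lambda\epsilon}=\tilde\Phi(x,\lambda)Ee^{\lambda\tilde\epsilon}$ for $|\lambda|<1$. Thus

$$\Phi(x,\lambda)\tilde\Phi(0,\lambda)=\tilde\Phi(x,\lambda)\Phi(0,\lambda).$$

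Both sides are entire in $\lambda$, so this holds for all $\lambda$. Eliminating unknown noise by such a cross-multiplication follows Gassiat, Le Corff and Lehéricy (2022). Lemma 4 now gives $m=\tilde m$, a contradiction.

For part (ii), take $U=\pm\pi/2$ with equal probabilities. The functions $\cos t$ and $-\cos t$ give identically distributed data and are at distance two. Hence $R_n\ge1$, and the estimator zero attains this value. ∎

### 6.3 Proof of Theorem 2(i)

**Proposition.** *In Case A or B there is a $c>0$ with the following property for all large $K$. If $\theta,\tilde\theta\in\Theta$ satisfy*

$$|M_k(x;\theta)-M_k(x;\tilde\theta)|\le\delta:=e^{-4K^2}\qquad(k\le K,\ |x|\le32K^4),$$

*then $\|m-\tilde m\|\le e^{-cK}$.*

To deduce (4.1), apply Lemma 3 with $\eta=1/4$, and take $K=\lfloor c'\sqrt{\log n}\rfloor$ with $c'$ small. The risk is then at most $e^{-cK}+2n^{-1/4}$. Functions of a fixed period belong to Case B. Their moment functions are periodic, so a design covering one period suffices.

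*Proof of the Proposition.* If it is false, there is a sequence of pairs satisfying the hypothesis with $K\to\infty$ and $K^{-1}\log\|m-\tilde m\|\to0$. We pass freely to subsequences. Constants may depend on the sequence, but not on $K$.

Write $A\approx A'$ when $A-A'=O(e^{-cK})$ for some $c>0$, uniformly in the variables under discussion. By (6.1), such a relation on a fixed interval may be differentiated if the higher derivatives are bounded. We will reach a contradiction by showing that $\|m-\tilde m\|\approx0$.

*Step 1. Normalization.* In Case A, put $q=m'$ and $\psi(\zeta)=\{\varphi(\zeta)/\tilde\varphi(\zeta)-1\}/\zeta$. In Case B, put $q=m-c_0$, where $c_0$ is the constant component of $m$, and put $\psi=\varphi/\tilde\varphi-1$. In both cases $|q|\le2$ and $\sup_Q|\psi|\le C\sup_Q|\varphi-\tilde\varphi|\le C$.

For $|x|\le16K^4$, the two first-moment functions differ at every real $t$ by at most $2\delta e^{\sqrt{|t-x|}}$. Applying $\tilde\varphi(D)^{-1}$ and Lemma 1(b) gives

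$$\tilde m(x)-m(x)=\psi(D)q(x)+O(\delta),\qquad |x|\le16K^4. \tag{6.2}$$

If $F$ is known, then $\psi=0$, which gives the polynomial rate mentioned in Section 4. In general, (6.2) reduces our task to proving

$$\varphi\approx\tilde\varphi\quad\text{on }Q. \tag{6.3}$$

Let $t_0$ maximize $|q(t)|e^{-\sqrt{|t|/K}}$, and put $a=q(t_0)$. If the maximum is at most $e^{-K}$, then (6.2) and Lemma 1(b) already give $\|m-\tilde m\|=O(e^{-K})$. We may therefore assume that

$$|a|\ge e^{-K},\qquad |t_0|\le K(K+1)^2,\qquad |q(t_0+t)/a|\le e^{\sqrt{|t|/K}}.$$

In Case A let $c_0=m(t_0)$. In both cases define

$$f(t)=\frac{m(t_0+t)-c_0}{a},\qquad \tilde f(t)=\frac{\tilde m(t_0+t)-c_0}{a}.$$

Then $|\tilde f(t)-f(t)|\le Ce^{\sqrt{|t|/K}}$. For $|t|\le8K^4$ this follows from (6.2) and Lemma 1(b). For larger $|t|$ it follows from $|\tilde f-f|\le2e^K$.

By Lemma 1(a), we may assume that $f\to f_0$ and $\tilde f\to\tilde f_0$ locally uniformly in the plane. By the same bound and (F1), the derivatives of both limits are bounded with spectrum in $[-1,1]$. We may also assume that $F$ and $\tilde F$ converge weakly.

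*Step 2. Removal of the response error.* Let $\Phi(x,\lambda)=Ee^{\lambda f(x+U)}$ and $L(\lambda)=Ee^{\lambda\epsilon}$. As power series,

$$\Phi(x,a\lambda)L(\lambda)=e^{-c_0\lambda}\sum_kM_k(t_0+x;\theta)\lambda^k/k!.$$

The coefficients of order $k$ in $L$, $1/L$ and $\Phi(x,a\lambda)$ are $O(C^k)$. Let $x$ range over any fixed compact interval. The coefficients through order $K$ in

$$\Phi(x,a\lambda)-\{\tilde L(\lambda)/L(\lambda)\}\,\tilde\Phi(x,a\lambda)$$

are then $O(C^K\delta)$. Replacing $\lambda$ by $\lambda/a$ multiplies them by at most $e^{K^2}$. In Case A we have $\tilde L=L$, so

$$|Ef(x+U)^k-E\tilde f(x+\tilde U)^k|\le e^{-2K^2},\qquad k\le K. \tag{6.4}$$

In both cases, cross-multiplication shows that the coefficients through order $K$ in

$$\Phi(x,\lambda)\tilde\Phi(0,\lambda)-\tilde\Phi(x,\lambda)\Phi(0,\lambda)$$

are $O(C^Ke^{-3K^2})$. Each product is the moment generating function of a variable bounded by a constant. For real $|\lambda|\le c_1K$ with $c_1$ small, each product is therefore at least $e^{-K/2}$, and its terms of order above $K$ sum to $O(e^{-K})$. With $\gamma(\lambda)=\tilde\Phi(0,\lambda)/\Phi(0,\lambda)$, this gives

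$$\tilde\Phi(x,\lambda)=\gamma(\lambda)\Phi(x,\lambda)\{1+O(e^{-K/2})\},\qquad|\lambda|\le c_1K. \tag{6.5}$$

The constant $c_1$ depends on the compact interval.

The means of $f(x+U)$ and $\tilde f(x+\tilde U)$ differ by at most $\delta e^K$. Hence the limits satisfy the hypotheses of Lemma 4, and $\tilde f_0=f_0$.

*Step 3. Proof of (6.3) in Case A.* Here $f_0'(0)=1$ and $|f_0'|\le1$. By (F1), $\arccos f_0'$ has Lipschitz constant at most one. Thus $f_0'(t)\ge\cos t$ for $|t|\le\pi$.

Fix $\eta>0$ with $\sigma+\eta<\pi/2$, and let $I=[-\sigma-\eta,\sigma+\eta]$. Then $f_0$ is one-to-one on a complex neighborhood of $I$. For large $K$, the inverses of $f$ and $\tilde f$ are analytic on a fixed neighborhood of $f_0(I)$. The function $h=f^{-1}\circ\tilde f$ tends to the identity on a fixed neighborhood of $I$.

Let $w$ be analytic and uniformly bounded on a fixed neighborhood of $I$. It may depend on $K$. Applying (F4) to $w\circ f^{-1}$ on an interval slightly larger than $f_0(I)$, and using (6.4), we find

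$$Ew(x+U)\approx Ew\big(h(x+\tilde U)\big),\qquad|x|\le\eta. \tag{6.6}$$

Differentiate (6.6) in $x$, and subtract (6.6) applied to $w'$. The result is

$$E\big[w'\big(h(x+\tilde U)\big)\{h'(x+\tilde U)-1\}\big]\approx0.$$

Now choose $w'=h'\circ h^{-1}-1$. This gives $E\{h'(x+\tilde U)-1\}^2\approx0$. Integrating over $x$ shows that $\int_{u-\eta}^{u+\eta}(h'-1)^2\approx0$ for some $u\in[-\sigma,\sigma]$. Since $h''$ is bounded, $h'\approx1$ on that interval, and by (F3) on all of $I$.

Thus $h(t)\approx t+d$ on $I$ for a constant $d$. Taking $w(t)=t$ in (6.6) gives $d\approx0$, because both errors have mean zero. Taking $w(t)=e^{\zeta t}$ then gives (6.3).

*Step 4. Factorization in Case B.* Here $f_0(0)=1$ and $|f_0|\le1$. We first check that $f_0$ is not constant. For small $c$, the nonnegative function

$$w(t)=\prod_{j\ge1}\Big\{\frac{\sin(cj^{-3/2}t)}{cj^{-3/2}t}\Big\}^2$$

has spectrum inside $(-\Omega_0,\Omega_0)$, and it is $O(\exp(-c'|t|^{2/3}))$. Hence $\int wf=0$. Dominated convergence gives $\int wf_0=0$, so $f_0\not\equiv1$.

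By Lemma 2, choose $x_1<-\sigma$ and $x_2>\sigma$ so that $f_0<1$ on both windows $[x_j-\sigma,x_j+\sigma]$. Let $I=[x_1,x_2]$, and define

$$J(\xi,\lambda)=\int_Ie^{\lambda f(t)-\xi t}\,dt .$$

Define $\tilde J$ in the same way from $\tilde f$.

There are $p_0,\alpha>0$ with the following property for large $K$ and $|p|\le p_0$. The values of $f(t)-pt$ on the two windows are at least $\alpha$ below its values on a fixed neighborhood of zero, and the same holds for $\tilde f$. Consequently, for $\lambda>0$ and $|\xi|\le p_0\lambda$, shifting $I$ by at most $\sigma$ changes $J$ and $\tilde J$ by factors $1+O(e^{-\alpha\lambda})$. In particular,

$$\int_Ie^{-\xi x}\Phi(x,\lambda)\,dx=E\Big[e^{\xi U}\int_{I+U}e^{\lambda f(t)-\xi t}dt\Big]=\varphi(\xi)J(\xi,\lambda)\{1+O(e^{-\alpha\lambda})\}.$$

Take $c_1$ from (6.5) for this interval $I$, and put $\Lambda=c_1K$. All the integrands are positive, so (6.5) gives

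$$\log\frac{\tilde J(\xi,\lambda)}{J(\xi,\lambda)}\approx\log\gamma(\lambda)+\log\frac{\varphi(\xi)}{\tilde\varphi(\xi)},\qquad\frac\Lambda4\le\lambda\le\Lambda,\quad|\xi|\le p_0\lambda. \tag{6.7}$$

*Step 5. Recovery of the shape.* Choose $p_1\in(0,p_0)$ so that $f_0(t)-p_1t$ has a unique maximizer $t_1$ on $I$, with $f_0''(t_1)<0$. Such a choice exists. Maximizers are interior by Step 4. The maximum is convex in $p$, so the maximizer is unique for all but countably many $p$. Finally, $f_0''$ has only finitely many zeros in $I$.

For large $K$ and all $p$ in a fixed small interval about $p_1$, the function $f(t)-pt$ has a unique nondegenerate maximizer $t(p)$ on $I$. Call the maximum $H(p)$. Both functions are analytic with uniform bounds, and $H'(p)=-t(p)$. Define $\tilde t$ and $\tilde H$ likewise, and put $\Delta=\tilde H-H$.

We need Laplace's expansion (Olver, 1974) with an explicit remainder. Near $t(p)$, substitute $f(t)-pt=H(p)-v^2$. The derivative $dt/dv$ is analytic and bounded on a fixed disc, and its value at zero is bounded below.

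Replace $dt/dv$ by its Taylor polynomial of degree $2N-1$. On a fixed interval $|v|\le v_0$, the error is at most $C(Cv)^{2N}$. Outside that interval, the polynomial itself obeys the same bound. The remaining part of $I$ contributes $O(e^{\lambda H(p)-c\lambda})$ to $J$.

Now use $\int v^{2j}e^{-\lambda v^2}dv=\Gamma(j+\frac12)\lambda^{-j-1/2}$ and $e^{-y}\le(N/y)^N$. Uniformly for $N\ge1$ and $\lambda\ge1$, we obtain

$$J(p\lambda,\lambda)=\lambda^{-1/2}e^{\lambda H(p)}\Big\{\sum_{j<N}\beta_j(p)\lambda^{-j}+O\big((CN/\lambda)^N\big)\Big\},$$

where $\beta_0\ge c$ and $|\beta_j|\le C^{j+1}j!$.

Take $N=\lfloor\eta\Lambda\rfloor$ with $\eta>0$ small and fixed. The remainder is then $\approx0$ for $\lambda\ge\Lambda/4$. On the disc $|z|<8$, the polynomial $\sum_{j<N}\beta_j(z/\Lambda)^j$ stays within $\beta_0/2$ of $\beta_0$, so it has a bounded analytic logarithm. The same applies to $\tilde J$. Hence

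$$\log\frac{\tilde J(p\lambda,\lambda)}{J(p\lambda,\lambda)}\approx\lambda\Delta(p)+r_p(\Lambda/\lambda),\qquad \frac\Lambda4\le\lambda\le\Lambda, \tag{6.8}$$

where $r_p$ is analytic and uniformly bounded on $|z|<8$.

Let $\tau\in[\Lambda/4,\Lambda/2]$. Let $p$ and $\rho\ge1$ range over sufficiently small fixed intervals at $p_1$ and $1$. Add (6.7) at $(p\tau,\tau)$ and $(p\rho\tau,\rho\tau)$, and subtract it at $(p\rho\tau,\tau)$ and $(p\tau,\rho\tau)$. The right sides cancel. With $z=\Lambda/\tau$, (6.8) yields

$$A(p,\rho)+z\,r(z)/\Lambda\approx0,\qquad 2\le z\le4,$$

where $r$ is analytic and uniformly bounded on $|z|<8$, and

$$A(p,\rho)=(1+\rho)\Delta(p)-\Delta(\rho p)-\rho\Delta(p/\rho).$$

By (F3), this relation extends to $z=0$. Therefore $A(p,\rho)\approx0$. Differentiating twice in $\rho$ at $\rho=1$ gives $2p^2\Delta''(p)\approx0$.

Since $p_1>0$, there are constants $d$ and $b$ such that

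$$t(p)-\tilde t(p)=\Delta'(p)\approx d,\qquad\Delta(p)\approx dp+b.$$

Both tend to zero, because $\tilde f_0=f_0$. It follows that

$$\tilde f(\tilde t(p))=\tilde H(p)+p\,\tilde t(p)\approx f(t(p))+b.$$

The points $\tilde t(p)$ cover a fixed interval about $t_1$. Thus

$$\tilde f(t)\approx f(t+d)+b \tag{6.9}$$

on that interval, and by (F3) on all of $I$.

*Step 6. Recovery of the location.* Take $\lambda=\Lambda$ and $-1\le\xi\le1$. For large $K$ we have $|d|\le\sigma$. Then (6.9) and the shifting property in Step 4 give

$$\log\{\tilde J(\xi,\Lambda)/J(\xi,\Lambda)\}\approx\Lambda b+\xi d.$$

Substitute this in (6.7), and subtract the same relation at $\xi=0$. We obtain $\varphi(\xi)\approx e^{\xi d}\tilde\varphi(\xi)$ on $[-1,1]$, and hence on $Q$ by (F3). Differentiating at zero gives $d\approx0$, because both errors have mean zero. This proves (6.3) in Case B. ∎

### 6.4 Proof of Theorem 2(ii)

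Let $e_j(s)$ be the error of best uniform approximation of the function $u$ on $[-s,s]$ by trigonometric polynomials of degree at most $j$. Put $\kappa(s)=2\log\cot(s/4)$.

**Lemma 5.** *For $0<s<\pi/2$, we have $e_j(s)=\exp\{-j\kappa(s)+o(j)\}$.*

*Proof.* By symmetry, the approximant may be taken as $\sin u\;P(\cos u)$ with $\deg P<j$. Also $u=\sin u\;W(\cos u)$, where

$$W(y)=\frac{\arccos y}{\sqrt{1-y^2}}=\int_1^\infty\frac{dt}{(t+y)\sqrt{t^2-1}}.$$

For $w>1$, the $j$th Chebyshev coefficient of $1/(w+x)$ on $[-1,1]$, with $j\ge1$, is

$$2(-1)^j(w^2-1)^{-1/2}\big(w+\sqrt{w^2-1}\big)^{-j}.$$

Map $[\cos s,\cos\eta]$ affinely onto $[-1,1]$, where $0\le\eta<s$, and integrate over $t$. There is no cancellation in this integral. Hence the $j$th Chebyshev coefficient of $W$ has modulus $\rho_\eta^{-j+o(j)}$, where

$$\rho_\eta=w_\eta+\sqrt{w_\eta^2-1},\qquad w_\eta=\frac{2+\cos s+\cos\eta}{\cos\eta-\cos s},\qquad\rho_0=\cot^2(s/4).$$

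Truncating the series for $\eta=0$ gives the upper bound. For $\eta>0$, the error $e_j(s)$ is at least $\frac12\sin\eta$ times the modulus of the $j$th coefficient. Letting $\eta\downarrow0$ gives the lower bound. ∎

We now use the duality between approximation and moment matching, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Fix $\eta\in(0,1)$, put $s=\sigma/(1+\eta)$, and let $j\ge2$.

By the Hahn–Banach theorem, there is a signed measure $\nu=\nu_+-\nu_-$ on $[-s,s]$, of total variation one, that annihilates trigonometric polynomials of degree below $j$ and has $\int u\,d\nu=e_{j-1}(s)$. Each of $\nu_\pm$ has mass $1/2$.

Let $V_\pm$ have distribution $(1-\eta)\delta_0+2\eta\nu_\pm$, where $\delta_0$ is the unit mass at zero, and put $v_\pm=EV_\pm$. Then $|v_\pm|\le\eta s$ and $v_+-v_-=2\eta e_{j-1}(s)$. Let $\sigma_\epsilon^2$ be the variance of $G$, and define

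$$U_\pm=V_\pm-v_\pm,\qquad m_\pm(t)=a\cos(t+v_\pm),\qquad a=\tfrac14\sigma_\epsilon n^{-1/(2j)}.$$

Take $j\sim\{\log n/(2\kappa(s))\}^{1/2}$. Then $a\to0$, and both models satisfy (2.1) for large $n$.

For every $x$, the variables $m_\pm(x+U_\pm)=a\cos(x+V_\pm)$ have the same first $j-1$ moments. Subtract their common mean, divide by $\sigma_\epsilon$, and call the results $Z_\pm$. Then $|Z_\pm|\le2a/\sigma_\epsilon\le1$.

The correspondingly standardized responses have densities $Ee^{yZ_\pm-Z_\pm^2/2}$ with respect to $N(0,1)$. By Jensen's inequality these are at least $e^{-1/2}$. Their Hermite expansions bound the chi-square divergence by

$$e^{1/2}\sum_{k\ge j}\frac{(EZ_+^k-EZ_-^k)^2}{k!}\le C(2a/\sigma_\epsilon)^{2j}=C4^{-j}/n.$$

Hence, for any design, the total variation distance between the two samples tends to zero. Le Cam's two-point inequality gives

$$R_n\ge c\|m_+-m_-\|\ge c'a\,e_{j-1}(s)=\exp\big\{-(1+o(1))\sqrt{2\kappa(s)\log n}\big\}.$$

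Letting $\eta\downarrow0$ proves (4.2). ∎

### 6.5 Proof of Theorem 3

The lower bound follows from (4.2), since normal errors of small variance satisfy (2.1).

For the upper bound, fix $\eta\in(0,1/16)$, put $\delta=n^{-1/2+\eta}$, and work on the event in Lemma 3. Write $m(t)=c_0+\mathrm{Re}(Ae^{it})$, where $|A|\le1$, and use hats for the fitted model. The moment functions are trigonometric polynomials, and their true and fitted Fourier coefficients differ by at most $\delta$.

The first moment gives

$$\hat c_0=c_0+O(\delta),\qquad\hat A\hat\varphi(i)=A\varphi(i)+O(\delta).$$

Both $|\varphi(i)|$ and $|\hat\varphi(i)|$ are at least $\cos\sigma$. If $|A|\le n^{-1/8}$, it follows that $\|\hat m-m\|=O(n^{-1/8})$. Assume therefore that $|A|>n^{-1/8}$.

The constant term of $E(Y-c_0)^2$, as a function of $x$, is $|A|^2/2+E\epsilon^2$. The first harmonic of $E(Y-c_0)^3$ is

$$3\big(|A|^2/4+E\epsilon^2\big)\,\mathrm{Re}\{A\varphi(i)e^{ix}\}.$$

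Comparing these with their fitted versions gives $|\hat A|^2-|A|^2=O(\delta/|A|)$. Hence

$$\hat A=Ae^{id}\{1+O(n^{-1/8+\eta})\}\quad\text{for some }|d|\le\pi.$$

The coefficient of $e^{ikx}$ in $M_k$ is $(A/2)^k\varphi(ik)$. Put $\alpha=\log(2/|A|)$ and $j=\min\{K_n,\lfloor(\frac12-2\eta)\alpha^{-1}\log n\rfloor\}$. Then

$$Ee^{ikU}=Ee^{ik(\hat U+d)}+O(n^{-\eta}),\qquad|k|\le j, \tag{6.10}$$

where $\hat U$ has distribution $\hat F$ and the data are held fixed.

Fix $s\in(\sigma,\pi/2)$. If $j$ and $n$ are large enough, (6.10) forces $|d|\le s-\sigma$. Otherwise a weak limit would give $U$ and $\hat U+d$ the same distribution modulo $2\pi$, with $d\neq0$. They lie in one interval of length at most $\pi+2\sigma<2\pi$, so they would have equal means, which is impossible.

Now apply (6.10) to the best approximant on $[-s,s]$. Its coefficients are $O(C^j)\le n^{o(1)}$. By Lemma 5, for any $\kappa'\in(0,\kappa(s))$ and large $n$,

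$$|d|=|E(\hat U+d)-EU|\le Ce^{-\kappa'j}+n^{-\eta/2}.$$

Enlarging $C$ covers bounded values of $j$ as well. Consequently,

$$\|\hat m-m\|\le C\Big[\exp\Big\{-\alpha-\frac{\kappa'(\frac12-2\eta)\log n}{\alpha}\Big\}+e^{-\kappa'K_n}+n^{-\eta/2}\Big].$$

The first term is at most $\exp\{-\sqrt{2\kappa'(1-4\eta)\log n}\}$ for every $\alpha$. The other two terms, and the probability of the exceptional event, are of smaller order. Letting $\eta\downarrow0$, $s\downarrow\sigma$ and $\kappa'\uparrow\kappa(\sigma)$ completes the proof. ∎

## References

Balakrishnan, A.V. (1962), On the Problem of Time Jitter in Sampling, *IRE Transactions on Information Theory*, 8, 226-236.

Berkson, J. (1950), Are There Two Regressions?, *Journal of the American Statistical Association*, 45, 164-180.

Boas, R.P. (1954), *Entire Functions*, New York: Academic Press.

Cai, T.T. and Low, M.G. (2011), Testing Composite Hypotheses, Hermite Polynomials and Optimal Estimation of a Nonsmooth Functional, *Annals of Statistics*, 39, 1012-1041.

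Delaigle, A., Hall, P. and Qiu, P. (2006), Nonparametric Methods for Solving the Berkson Errors-in-Variables Problem, *Journal of the Royal Statistical Society*, B68, 201-220.

DeVore, R.A. and Lorentz, G.G. (1993), *Constructive Approximation*, Berlin: Springer.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022), Deconvolution with Unknown Noise Distribution Is Possible for Multivariate Signals, *Annals of Statistics*, 50, 303-323.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999), On Estimation of the $L_r$ Norm of a Regression Function, *Probability Theory and Related Fields*, 113, 221-253.

Meister, A. (2010), Nonparametric Berkson Regression under Normal Measurement Error and Bounded Design, *Journal of Multivariate Analysis*, 101, 1179-1189.

Olver, F.W.J. (1974), *Asymptotics and Special Functions*, New York: Academic Press.

Perera, N.D. and Schucany, W.R. (n.d.), Nonparametric Regression with Measurement Error, Technical Report SMU/DS/TR-278, Southern Methodist University.

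Proksch, K., Bissantz, N. and Holzmann, H. (2020), Simultaneous Inference for Berkson Errors-in-Variables Regression under Fixed Design, arXiv:2009.00936.

Ransford, T. (1995), *Potential Theory in the Complex Plane*, Cambridge: Cambridge University Press.

Rudemo, M., Ruppert, D. and Streibig, J.C. (1989), Random-Effect Models in Nonlinear Regression with Applications to Bioassay, *Biometrics*, 45, 349-362.

Schennach, S.M. (2013), Regressions with Berkson Errors in Covariates: A Nonparametric Approach, *Annals of Statistics*, 41, 1642-1668.

Schennach, S.M. and Hu, Y. (2013), Nonparametric Identification and Semiparametric Estimation of Classical Measurement Error Models without Side Information, *Journal of the American Statistical Association*, 108, 177-186.

Wang, L. (2004), Estimation of Nonlinear Models with Berkson Measurement Errors, *Annals of Statistics*, 32, 2559-2579.

Weller, D.S. and Goyal, V.K. (2011), On the Estimation of Nonrandom Signal Coefficients from Jittered Samples, *IEEE Transactions on Signal Processing*, 59, 587-597.
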